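# Ordering random projections: Real, complex and determinantal sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian sketching and volume sampling are two standard ways to choose a random $k$-dimensional subspace adapted to a data matrix. The same ridge-type surrogate expression approximates the expected projections of both, so it cannot tell which method is better. We prove that these methods are totally ordered. For every matrix and every sketch size, the expected projections increase in the majorization order as follows: real Gaussian sketch, surrogate, complex Gaussian sketch, quaternionic Gaussian sketch, volume sampling. Hence the surrogate formula for the low-rank approximation error is always a lower bound for real Gaussian sketches and an upper bound for complex ones. For the worst-case convergence rate of sketch-and-project methods the ranking is reversed, and the surrogate rate holds for real Gaussian sketches with no error term. We also identify the complex Gaussian sketch with a classical survey sampling design, which gives its error in closed form under exponential spectral decay.

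## 1 Introduction

Many randomized algorithms replace a large matrix by a few random combinations of its rows. Let $A$ be a real $m\times n$ matrix of rank $n$ (if the rank is smaller, restrict to the row space). A random $k\times m$ matrix $S$, with $1\le k<n$, defines the sketch $SA$ and the projection onto its rows,
$$P=(SA)^\dagger SA .$$
The matrix $\mathbb E[P]$ determines both the mean error of the low-rank approximation $AP$ and the convergence rate of several iterative solvers.

Dereziński, Liang, Liao and Mahoney [DLLM20] proposed the approximation
$$\textbf{(surrogate projection)}\qquad \bar P=\gamma A^\top A(\gamma A^\top A+I)^{-1},\quad\text{with }\gamma>0\text{ such that }\operatorname{tr}\bar P=k .$$
For sub-gaussian sketches they proved that $I-\mathbb E[P]$ and $I-\bar P$ agree up to a factor $1\pm O(r^{-1/2})$, where $r$ is the stable rank of $A$ and $r/k>1$ is fixed. They also noticed that determinantal row sampling, analyzed by unrelated methods, leads to analogous expressions. This coincidence raises a question. *On a given matrix, which of these sketches is better, and on which side of the surrogate does each one fall?* We show that the answer does not depend on the matrix or on $k$. It does depend on the field of scalars.

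### 1.1 Main result

We compare four sketches. The *Gaussian sketch over* $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ has i.i.d. standard real, complex or quaternionic Gaussian entries. *Volume sampling* selects a set $T$ of $k$ rows with probability proportional to $\det(A_TA_T^\top)$.

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $A^\top A$. For each sketch, $\mathbb E[P]$ is diagonal in the corresponding eigenbasis. Denote the diagonals by $p^{\mathbb R},p^{\mathbb C},p^{\mathbb H},p^{\rm vol}$, and that of $\bar P$ by $\bar p$. These vectors are nonincreasing and sum to $k$. Majorization, written $p\prec p'$, therefore means
$$p_1+\dots+p_\ell\ \le\ p'_1+\dots+p'_\ell\qquad\text{for all }1\le \ell<n. \tag{1}$$
In words, the second sketch captures more of every leading singular subspace, on average.

**Theorem 1.** *For every $A$ and every $1\le k<n$,*
$$p^{\mathbb R}\ \prec\ \bar p\ \prec\ p^{\mathbb C}\ \prec\ p^{\mathbb H}\ \prec\ p^{\rm vol}.$$
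*If $\lambda_1>\lambda_n$, all the inequalities (1) in this chain are strict, except that $p^{\mathbb R}=\bar p$ when $n=2$.*

The theorem has no error term and no condition on the stable rank. Three comments clarify its scope.

1. The Gaussian vectors depend only on the singular values, so each Gaussian sketch may equally act on a matrix over its own field.
2. The comparison is at equal rank $k$. It does not account for the different costs of the sketches.
3. The first link is not shared by all real sub-gaussian sketches. For $k=1$ and diagonal $A$, a Rademacher sketch gives $p_i=\lambda_i/\sum_j\lambda_j=p_i^{\rm vol}$.

### 1.2 Low-rank approximation

Let $\mathrm{Err}=\mathbb E\|A-AP\|_F^2=\sum_i\lambda_i(1-p_i)$. The surrogate value of this error is $k/\gamma$. Summation by parts in Theorem 1 gives the following.

**Corollary 1.** *For every $A$ and $k$,*
$$\mathrm{Err}_{\rm vol}\ \le\ \mathrm{Err}_{\mathbb H}\ \le\ \mathrm{Err}_{\mathbb C}\ \le\ \frac k\gamma\ \le\ \mathrm{Err}_{\mathbb R}.$$

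With $A=K^{1/2}$, the same chain holds for the trace norm error of the Nyström approximation of $K$.

The bound $\mathrm{Err}_{\mathbb C}\le k/\gamma$ strengthens the complex case of the worst-case optimal bound of Epperly and Webber [EW26, Theorem 3.2]. Their bound is the right side of
$$\frac k\gamma\ \le\ \min_{0\le q<k}\ \frac{n-k}{n-q}\cdot\frac{k}{k-q}\sum_{i>q}\lambda_i . \tag{2}$$
To check (2), let $\mu$ be the mean of $\lambda_{q+1},\dots,\lambda_n$. Concavity gives $k-q\le\sum_{i>q}\bar p_i\le(n-q)\frac{\gamma\mu}{1+\gamma\mu}$, so $\gamma\mu\ge\frac{k-q}{n-k}$. For $\lambda_i=i^{-2}$, as $n\to\infty$ and then $k\to\infty$, the two sides of (2) behave like $\pi^2/(4k)$ and $4/k$.

The lower bound extends to all real data-oblivious sketches: *for any distribution of real $S$ and any spectrum, some $A$ with that spectrum has expected error at least $k/\gamma$.* This follows by a standard symmetrization. Take $A=U\operatorname{diag}(\lambda)^{1/2}$, where $U$ has uniformly random orthonormal columns. The row space of $SU$ is rotation invariant and has dimension at most $k$. Completing it at random to dimension $k$ cannot increase the error, and gives mean error $\mathrm{Err}_{\mathbb R}$.

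### 1.3 Randomized iterative optimization

The generalized Kaczmarz method solves $Ax^*=b$ by projecting the iterate onto $\{x:SAx=Sb\}$, with a fresh sketch at each step. It satisfies
$$\mathbb E\|x^{t+1}-x^*\|^2\le(1-\kappa)\,\mathbb E\|x^t-x^*\|^2,$$
where the best constant is $\kappa=\lambda_{\min}(\mathbb E[P])=p_n$ [GR15]. The case $\ell=n-1$ of Theorem 1 ranks these rates.

**Corollary 2.** *For every $A$ and $k$,*
$$\kappa_{\mathbb R}\ \ge\ \bar\kappa:=\frac{\lambda_n}{\lambda_n+1/\gamma}\ \ge\ \kappa_{\mathbb C}\ \ge\ \kappa_{\mathbb H}\ \ge\ \kappa_{\rm vol}.$$

The real Gaussian sketch is thus the worst of the four for low-rank approximation and the best for this solver. The earlier guarantee $\kappa_{\mathbb R}\ge\bar\kappa-O(r^{-1/2})$ is vacuous for ill-conditioned matrices, and its authors expected $\bar\kappa$ to be much more accurate than this [DLLM20, Appendix B]. Corollary 2 removes the error term.

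### 1.4 Related work

Upper bounds for Gaussian low-rank approximation go back to [HMT11]. Their optimal worst-case form, over both $\mathbb R$ and $\mathbb C$, was found in [EW26]. The error of volume sampling is known exactly [DRVW06, GS12], as is its expected projection [RK20]. Determinantal designs were used as a proxy for Gaussian ones in [DLM20]. Dereziński and Rebrova [DR24] gave multiplicative estimates of $\mathbb E[P]$ for $k$ below the stable rank. They also bounded $\kappa_{\mathbb R}$ from below, up to a loss factor, in terms of the Gaussian error at size $k-1$. These results do not order the sketches on each individual matrix.

For complex Gaussian matrices, Marzetta, Tucci and Simon [MTS11] expressed $\mathbb E[P]$ through Vandermonde-type determinants and noted the duality in Lemma 1(b) below. The order statistics in our Theorem 2 have the laws found by Gao, Smith and Clark [GSC98] for a signal-to-interference ratio, and the formula for $p^{\mathbb C}$ could also be deduced from their work.

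The sampling design in Theorem 2 is Rosén's Pareto sampling [Ros97], whose inclusion probabilities are asymptotic to $\bar p$ [Ros00]. See [BTL06] for its probability function and its relation to other designs. Our proof uses an exchange identity in the style of Sampford [Sam67]. Yu [Yu12] proved majorization results for a different pair of designs, also using Newton's inequalities.

The operator in Theorem 3 is the classical radial Laplace–Beltrami operator on positive definite matrices; see [Jam68] for the real case. The view of expected characteristic polynomials as random matrix theory at $\beta=\infty$ is developed in [GM20]. Our maximum principle uses the sign structure familiar from comparisons of gaps in Dyson Brownian motion.

## 2 Exact analysis of the expected projection

We state two exact descriptions of the vectors $p$, and then explain how they lead to Theorem 1. Let $\Lambda=\operatorname{diag}(\lambda)$ and $\lambda^J=\prod_{i\in J}\lambda_i$, and let $e_k=\sum_{|J|=k}\lambda^J$. For $t\ge0$ put
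$$x_i(t)=\frac{\lambda_it}{1+\lambda_it},\qquad q_i(t)=\frac1{1+\lambda_it},\qquad Z(t)=\prod_{i=1}^n(1+\lambda_it),$$
so that $\bar p_i=x_i(\gamma)$. Let $G$ be a $k\times n$ standard Gaussian matrix over $\mathbb F$ with columns $g_i$, and let $M=G\Lambda G^*$. As shown in Section 2.2, we may take
$$P_{ij}=\sqrt{\lambda_i\lambda_j}\,g_i^*M^{-1}g_j,\qquad p_i^{\mathbb F}=\mathbb E[P_{ii}],\qquad v_i:=p_i^{\rm vol}=\frac1{e_k}\sum_{|J|=k,\ J\ni i}\lambda^J. \tag{3}$$

The first description says that a complex Gaussian sketch acts, on average, like a race between the singular vectors.

**Theorem 2.** *Let $\tau_1,\dots,\tau_n$ be independent with $\Pr\{\tau_i\le t\}=x_i(t)$. Let $\tau_{(1)}<\dots<\tau_{(n)}$ be their order statistics, and let $\mathcal J$ be the set of indices of the $k$ smallest. For $\mathbb F=\mathbb C$ and $|J|=k$,*
$$\mathbb E[\det P_{J,J}]=\Pr\{\mathcal J=J\}=\lambda^J\int_0^\infty\frac{t^{k-1}}{Z(t)}\sum_{j\in J}q_j(t)\,dt. \tag{4}$$
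*Consequently $p_i^{\mathbb C}=\Pr\{i\in\mathcal J\}$ and $\mathrm{Err}_{\mathbb C}=\mathbb E[k/\tau_{(k+1)}]$.*

The second description places all four sketches in one family. Write $\theta_i=\log\lambda_i$, $\partial_i=\partial/\partial\theta_i$ and $\Delta=\sum_i\partial_i^2$. Define
$$F^{\mathbb F}(\theta)=\mathbb E\big[\log\det M-\log\det GG^*\big],\qquad F^{\rm vol}(\theta)=\log e_k .$$
Here the determinant of a Hermitian $k\times k$ matrix is the product of its $k$ real eigenvalues.

**Theorem 3.** *Set $\beta=1,2,4,\infty$ for the real, complex, quaternionic and volume sketches, respectively. In each case $F$ is smooth and symmetric, $p=\nabla F$, and for distinct $\lambda_i$,*
$$\mathcal L_\beta F:=\frac2\beta\,\Delta F+\sum_{i<j}\coth\Big(\frac{\theta_i-\theta_j}2\Big)(\partial_i-\partial_j)F\ =\ k(n-k).$$

Both theorems are proved in Appendix A.

### 2.1 Proof sketch of the comparisons

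The complete proofs of the following three steps are in Appendix B.

**Step 1: $p^{\mathbb R}\prec\bar p$.** Fix two coordinates $i,j$ and average over rotations of the columns $g_i,g_j$. The result has exactly the surrogate form, with a random value of $\gamma$ common to both coordinates. Jensen's inequality then gives the comparison.

**Step 2: $\bar p\prec p^{\mathbb C}$.** Theorem 2 lets us write $p^{\mathbb C}-\bar p$ as an integral of vectors with zero sum. Up to positive weights, each of them is the difference between $p^{\rm vol}$ and an affine contraction of $\bar p$. Such a difference changes sign only once.

**Step 3: $p^{\mathbb C}\prec p^{\mathbb H}\prec p^{\rm vol}$.** Differentiating the equation in Theorem 3 gives a system of differential inequalities for the differences of the partial sums in (1). This system obeys a maximum principle. Its behavior at infinity is controlled by induction on $n$.

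### 2.2 Proof of Theorem 1

Appendix B proves the theorem for the vectors in (3), so it remains to justify (3). After a change of basis, $A=U\Lambda^{1/2}$ with $U^\top U=I$.

For a Gaussian sketch, $G=SU$ is standard Gaussian, which gives the formula for $P_{ij}$. Changing the sign of a column of $G$ shows that $\mathbb E[P]$ is diagonal.

For volume sampling, the Cauchy–Binet formula gives, for any symmetric $B$,
$$\sum_{|T|=k}\det\big(A_T(I+\varepsilon B)A_T^\top\big)=\sum_{|J|=k}\lambda^J\det(I+\varepsilon B)_{J,J}.$$
Differentiating at $\varepsilon=0$ and dividing by $e_k$ yields $\mathbb E[\operatorname{tr}BP]=\sum_iv_iB_{ii}$, as required. ∎

## 3 Explicit formulas under exponential decay

For $\lambda_i=\alpha^{i-1}$ and $n\to\infty$, an integral approximation in [DLLM20, Section 3.1] predicts the error $\frac1{\sqrt\alpha}\cdot\frac{k}{\alpha^{-k}-1}$. For the complex Gaussian sketch this dependence on $k$ turns out to be exact. The only change is that the geometric mean of $1$ and $\alpha$ is replaced by their logarithmic mean.

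**Corollary 3.** *If $\lambda_i=\alpha^{i-1}$ with $0<\alpha<1$, then for all $1\le k<n$,*
$$\mathrm{Err}_{\mathbb C}=\frac{k\log(1/\alpha)}{1-\alpha^k}\sum_{i>k}\lambda_i\ \xrightarrow[n\to\infty]{}\ \frac{\log(1/\alpha)}{1-\alpha}\cdot\frac k{\alpha^{-k}-1}.$$

*Proof.* Let $L=\log(1/\alpha)$ and $\mathcal M(s)=\int_0^\infty t^{s-1}Z(t)^{-1}dt$. The identity $(1+t)/Z(t)=(1+\alpha^nt)/Z(\alpha t)$ gives the first of the relations
$$\frac{\mathcal M(s+1)}{\mathcal M(s)}=\frac{\alpha^{-s}-1}{1-\alpha^{n-s-1}}\quad(0<s<n-1),\qquad \frac{e_{j+1}}{e_j}=\frac{\alpha^j(1-\alpha^{n-j})}{1-\alpha^{j+1}}.$$
The second follows by comparing coefficients in $(1+t)Z(\alpha t)=(1+\alpha^nt)Z(t)$. Since $s\mathcal M(s)\to1$ as $s\downarrow0$, we get $\mathcal M(1)=L/(1-\alpha^{n-1})$. By induction,
$$e_j\mathcal M(j)=\frac{L(1-\alpha^n)}{(1-\alpha^j)(1-\alpha^{n-j})}\qquad(1\le j<n).$$
Now $\Pr\{\tau_{(k+1)}\le t\}=\sum_{j>k}e_jt^j/Z(t)$, and $\mathbb E[1/\tau_{(k+1)}]$ is the integral of this function against $t^{-2}dt$. Theorem 2 gives
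$$\mathrm{Err}_{\mathbb C}=k\sum_{j=k}^{n-1}e_{j+1}\mathcal M(j)=\frac{kL(1-\alpha^n)}{1-\alpha}\sum_{j=k}^{n-1}\Big(\frac1{1-\alpha^j}-\frac1{1-\alpha^{j+1}}\Big)=\frac{kL}{1-\alpha^k}\cdot\frac{\alpha^k-\alpha^n}{1-\alpha}.\qquad∎$$

The gaps in Corollary 1 can be large. For $n=3$, $k=2$ and $\alpha\to0$,
$$\mathrm{Err}_{\rm vol}\sim3\alpha^2,\qquad \mathrm{Err}_{\mathbb C}\sim2\alpha^2\log\tfrac1\alpha,\qquad \frac k\gamma\sim2\alpha^{3/2},\qquad \mathrm{Err}_{\mathbb R}\sim\tfrac12\alpha^{3/2}\log\tfrac1\alpha .$$
The first three follow from (3), Corollary 3 and the equation for $\gamma$. For the last, the range of $I-P$ is spanned by $\Lambda^{-1/2}g$ with $g$ standard normal in $\mathbb R^3$. The norm and direction of $g$ are independent and $\mathbb E\|g\|^{-2}=1$, so
$$\mathrm{Err}_{\mathbb R}=\mathbb E\frac{\|g\|^2}{g^\top\Lambda^{-1}g}=\mathbb E\frac1{g^\top\Lambda^{-1}g}=\frac{\alpha^{3/2}}2\int_0^\infty\frac{dt}{\sqrt{(t+1)(t+\alpha)(t+\alpha^2)}} .$$
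In particular, neither inequality adjacent to $k/\gamma$ can be reversed up to a universal constant.

## 4 Conclusions

The surrogate of [DLLM20] separates real from complex Gaussian sketches on every matrix. Volume sampling is the $\beta=\infty$ member of the same family and lies at the end of the ordering. Our results concern quantities that are linear in $\mathbb E[P]$. We leave open whether the expected spectral norm errors are ordered in the same way.

## A Proofs of the exact identities

### A.1 Proof of Theorem 2

We have $\det P_{J,J}=\lambda^J|\det G_J|^2/\det M$ and
$$\frac1{\det M}=\pi^{-k}\int_{\mathbb C^k}e^{-y^*My}\,dy.$$
Exchange the integral and the expectation by Tonelli's theorem, and fix $y$ with $\|y\|^2=t$. By unitary invariance we may align $y$ with the first axis, so that $y^*My=t\sum_j\lambda_j|G_{1j}|^2$.

The weight $e^{-y^*My}$ has mean $1/Z(t)$. Under the reweighted law the entries of $G$ remain independent and centered. The entry $G_{1j}$ has variance $q_j(t)$, and those in the other rows have variance $1$. The mean of $|\det G_J|^2$ is then the permanent of the matrix of variances, namely $(k-1)!\sum_{j\in J}q_j(t)$. The image of $\pi^{-k}dy$ under $y\mapsto t$ is $t^{k-1}dt/(k-1)!$. Hence $\mathbb E[\det P_{J,J}]$ equals the integral in (4).

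The variable $\tau_j$ has density $x_jq_j/t$. So the density of the event that $\mathcal J=J$ and $\tau_{(k)}=\tau_j=t$ is
$$\frac{q_j}t\prod_{i\in J}x_i\prod_{i\notin J}q_i=\frac{\lambda^Jt^{k-1}q_j}{Z}. \tag{5}$$
Summing over $j\in J$ and integrating proves (4).

Applying $\partial_i\log$ to $\det M=\sum_J\lambda^J|\det G_J|^2$ gives $P_{ii}=\sum_{J\ni i}\det P_{J,J}$. Thus $p_i^{\mathbb C}=\Pr\{i\in\mathcal J\}$. Finally, grouping terms by $T=J\cup\{i\}$,
$$\mathrm{Err}_{\mathbb C}=\sum_J\Pr\{\mathcal J=J\}\sum_{i\notin J}\lambda_i=k\sum_{|T|=k+1}\lambda^T\int_0^\infty\frac{t^{k-1}}{Z}\sum_{j\in T}q_j\,dt .$$
By (5) at size $k+1$, this equals $\mathbb E[k/\tau_{(k+1)}]$. ∎

### A.2 Proof of Theorem 3

Note that $\coth\frac{\theta_i-\theta_j}2=\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}$. For $i\ne j$ write $w_{ij}=-\partial_i\partial_jF$.

*Volume sampling.* Clearly $\nabla F=v$. Fix $i\ne j$, and let $b_r$ be the elementary symmetric polynomials of the other $n-2$ eigenvalues, with $b_r=0$ outside $0\le r\le n-2$. Then $e_k=b_k+(\lambda_i+\lambda_j)b_{k-1}+\lambda_i\lambda_jb_{k-2}$, and Newton's inequalities give $b_{k-1}^2>b_kb_{k-2}$. Direct computation yields
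$$v_i-v_j=\frac{(\lambda_i-\lambda_j)b_{k-1}}{e_k},\qquad w_{ij}=\frac{\lambda_i\lambda_j(b_{k-1}^2-b_kb_{k-2})}{e_k^2}>0,\qquad \frac{v_i}{\lambda_i(1-v_i)}=\frac{b_{k-1}+\lambda_jb_{k-2}}{b_k+\lambda_jb_{k-1}}. \tag{6}$$
The $(i,j)$ term of $\mathcal L_\infty F$ is therefore $(\lambda_i+\lambda_j)b_{k-1}/e_k$. This is the probability that a set drawn with weights $\lambda^J$ contains exactly one of $i,j$. These probabilities sum to $k(n-k)$.

*Gaussian sketches.* Over $\mathbb H$, traces below denote real parts of traces. The usual derivative formulas for $\log\det$ then hold, as one sees from the real $4k\times4k$ representation. For positive definite $\Sigma$ let
$$\Phi(\Sigma)=\mathbb E[\log\det G\Sigma G^*-\log\det GG^*].$$
The integrand is unchanged when $G$ is replaced by $(GG^*)^{-1/2}G$, which ranges over a compact set. So $\Phi$ is smooth, and we may differentiate under the expectation. By unitary invariance, $\Phi$ is a symmetric function of the eigenvalues of $\Sigma$. Differentiation gives
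$$\partial_iF=p_i,\qquad w_{ij}=\mathbb E|P_{ij}|^2,\qquad \Delta F=k-\mathbb E\sum_iP_{ii}^2 .$$

Perturb $\Lambda$ by placing $\varepsilon\zeta$ in position $(i,j)$ and $\varepsilon\bar\zeta$ in position $(j,i)$, where $\zeta\in\mathbb F$ and $|\zeta|=1$. The eigenvalues $\lambda_i,\lambda_j$ move by $\pm\varepsilon^2/(\lambda_i-\lambda_j)+O(\varepsilon^4)$. Computing the $\varepsilon^2$ coefficient of $\Phi$ from the eigenvalues, and also directly, gives
$$\frac{p_i/\lambda_i-p_j/\lambda_j}{\lambda_i-\lambda_j}=-\frac{\mathbb E\big[P_{ii}P_{jj}+\operatorname{Re}\big((P_{ji}\zeta)^2\big)\big]}{\lambda_i\lambda_j}.$$
For uniformly random $\zeta$, the mean of $\operatorname{Re}((z\zeta)^2)$ is $(\frac2\beta-1)|z|^2$. Averaging over $\zeta$ and rearranging,
$$\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}(p_i-p_j)=p_i+p_j-2\,\mathbb E\Big[P_{ii}P_{jj}+\Big(\frac2\beta-1\Big)|P_{ij}|^2\Big].$$
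Sum over $i<j$, using $\sum_{i\ne j}P_{ii}P_{jj}=k^2-\sum_iP_{ii}^2$ and $\sum_{i\ne j}|P_{ij}|^2=k-\sum_iP_{ii}^2$. The result is $k(n-k)-\frac2\beta\Delta F$. ∎

## B Proofs of the comparisons

We begin with two lemmas. Write $p(\lambda,k)$ when the parameters matter.

**Lemma 1.** *Each of the four sketches has the following properties.*

*(a) $p_1\ge\dots\ge p_n$, with $p_i=p_j$ when $\lambda_i=\lambda_j$.*

*(b) $p_i(\lambda,k)=1-p_i(\lambda^{-1},n-k)$, where the inverse is entrywise. This also holds for $\bar p$.*

*(c) Let $k\le d<n$. Along any sequence of sorted spectra with $\lambda_d/\lambda_{d+1}\to\infty$, the difference between $p(\lambda,k)$ and the vector $p((\lambda_1,\dots,\lambda_d),k)$ padded with zeros tends to $0$.*

*Proof.* (a) The Hessian of $F$ has zero row sums and off-diagonal entries $-w_{ij}\le0$. So $F$ is convex as well as symmetric, which implies the claim.

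(b) For a Gaussian sketch, the range of $P$ is $\Lambda^{1/2}V$ with $V$ a uniformly random $k$-dimensional subspace. Its orthogonal complement is $\Lambda^{-1/2}V^\perp$. For volume sampling, take complements of the sets in (3). For $\bar p$, replace $\gamma$ by $1/\gamma$.

(c) Since $w_{ij}\ge0$, sending $\lambda_{d+1},\dots,\lambda_n$ to zero can only increase $p_1,\dots,p_d$. Both vectors sum to $k$, so it suffices to show that $p_j\to0$ for $j>d$. For Gaussian sketches this follows by dominated convergence from
$$P_{jj}\le\min\Big\{1,\ \frac{\lambda_j}{\lambda_k}\,g_j^*\Big(\sum_{i\le k}g_ig_i^*\Big)^{-1}g_j\Big\}.$$
For volume sampling, a set containing $j$ omits some $i\le k$. Exchanging $j$ for $i$ shows that $v_j\le k\lambda_j/\lambda_k$. ∎

By (b), inequality (1) for $(\lambda,k,\ell)$ is equivalent to inequality (1) for $(\lambda^{-1},n-k,n-\ell)$, after sorting. We refer to this as *duality*.

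Call $z\in\mathbb R^n$ *crossing* if the sequence $\operatorname{sign}z_i$ is nonincreasing.

**Lemma 2.** *Let $z$ be crossing, and suppose $\sum_ia_iz_i=0$ with all $a_i>0$. Then $\sum_{i\le\ell}a_iz_i\ge0$ for $1\le\ell<n$, strictly if $z\ne0$. Moreover, $\sum_ia_iz_iy_i$ is nonnegative for nonincreasing $y$ and nonpositive for nondecreasing $y$.*

*Proof.* The partial sums start at zero, rise, possibly stay constant, and then fall to zero. The last statement follows by summation by parts. ∎

For $y\in(0,1)^n$ define
$$\gamma_i(y)=\frac{y_i}{\lambda_i(1-y_i)}.$$
Then $\gamma_i(\bar p)=\gamma$, and $y_i-y_i'$ has the sign of $\gamma_i(y)-\gamma_i(y')$. The last expression in (6) is strictly decreasing in $\lambda_j$. Comparing it with the same formula for $\gamma_j(v)$ gives
$$\gamma_i(v)>\gamma_j(v)\quad\text{whenever }\lambda_i>\lambda_j. \tag{7}$$

If $\lambda_1=\lambda_n$, all five vectors have constant entries $k/n$. In B.1 and B.2 we assume $\lambda_1>\lambda_n$.

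### B.1 The real sketch and the surrogate

We use the elementary integral
$$\frac1{2\pi}\int_0^{2\pi}\frac{a^2\cos^2\phi}{a^2\cos^2\phi+b^2\sin^2\phi}\,d\phi=\frac a{a+b}\qquad(a,b>0). \tag{8}$$
For $n=2$ it gives $p_1^{\mathbb R}=\sqrt{\lambda_1}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$. This equals $\bar p_1$, because $\gamma=(\lambda_1\lambda_2)^{-1/2}$. For $n\ge3$, duality reduces the case $k=n-1$ to $k=1$, so we assume $k\le n-2$.

Fix $i,j$ with $\lambda_i>\lambda_j$. The matrix $M_0=\sum_{l\ne i,j}\lambda_lg_lg_l^\top$ is almost surely invertible. Put
$$H=[g_i\ g_j]^\top M_0^{-1}[g_i\ g_j],\qquad \Lambda_0=\operatorname{diag}(\lambda_i,\lambda_j).$$
By the Woodbury identity, the $\{i,j\}$ block of $I-P$ is $(I+\Lambda_0^{1/2}H\Lambda_0^{1/2})^{-1}$.

The law of $H$ is rotation invariant. Conditionally on its eigenvalues $s\ge t\ge0$, it is $\operatorname{diag}(s,t)$ rotated by a uniform angle $\phi$. Let $a^2=(1+\lambda_is)(1+\lambda_jt)$ and $b^2=(1+\lambda_it)(1+\lambda_js)$. Inverting the $2\times2$ matrix gives
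$$1-P_{ii}=\frac{a^2\cos^2\phi\;q_i(s)+b^2\sin^2\phi\;q_i(t)}{a^2\cos^2\phi+b^2\sin^2\phi}.$$
By (8) and the relation $1-q_i(s)=\lambda_isq_i(s)$,
$$\frac{\mathbb E[P_{ii}\mid s,t]}{\lambda_i\,\mathbb E[1-P_{ii}\mid s,t]}=\frac{s\,aq_i(s)+t\,bq_i(t)}{aq_i(s)+bq_i(t)}=\frac{sR(t)+tR(s)}{R(t)+R(s)}=:\Gamma,$$
where $R(t)=\sqrt{(1+\lambda_it)(1+\lambda_jt)}$. The last expression is symmetric in $i$ and $j$. Hence the same random variable $\Gamma$ satisfies
$$p_i^{\mathbb R}=\mathbb E\,x_i(\Gamma),\qquad p_j^{\mathbb R}=\mathbb E\,x_j(\Gamma).$$
It is not constant, since $0<\Gamma\le s$ and $s$ is arbitrarily small with positive probability.

We have $x_i=\psi(x_j)$ for the strictly concave function $\psi(y)=\lambda_iy/(\lambda_j+(\lambda_i-\lambda_j)y)$. Jensen's inequality gives $p_i^{\mathbb R}<\psi(p_j^{\mathbb R})$, which means $\gamma_i(p^{\mathbb R})<\gamma_j(p^{\mathbb R})$. So $\bar p-p^{\mathbb R}$ is crossing and nonzero. It sums to zero, and Lemma 2 gives $p^{\mathbb R}\prec\bar p$ strictly. ∎

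### B.2 The surrogate and the complex sketch

Rescale $\lambda$ so that $\gamma=1$. Then $\bar p_i=\lambda_i/(1+\lambda_i)$.

**A family of crossing vectors.** Let $0<\eta\le1$ and $0\le c\le1-\eta$. For $y_i=c+\eta\bar p_i$,
$$\gamma_i(y)=\frac{c/\lambda_i+c+\eta}{1-c+(1-c-\eta)\lambda_i}$$
is nondecreasing in $i$. Together with (7), this shows that
$$(v_i-\eta\bar p_i-c)_{i=1}^n\ \text{ is crossing and nonzero.} \tag{9}$$

Now fix
$$\eta=\frac{\sum_iv_i(1-\bar p_i)}{\sum_i\bar p_i(1-\bar p_i)},\qquad z_i=v_i-\eta\bar p_i,\qquad h(t)=\sum_i\bar p_iq_i(t),\qquad c(t)=\frac{\sum_i\bar p_iq_i(t)z_i}{h(t)}.$$
The vector $v-\bar p$ is crossing with zero sum, and $1-\bar p_i$ is nondecreasing. So Lemma 2 gives $\eta\le1$. By the choice of $\eta$, and because $\sum_iz_i=k(1-\eta)$,
$$\sum_i(1-\bar p_i)z_i=0,\qquad \sum_i\bar p_i\big(z_i-(1-\eta)\big)=0. \tag{10}$$
Both $z$ and $z-(1-\eta)$ are crossing by (9). Apply Lemma 2 to the first sum with the nonincreasing sequence $\lambda_iq_i(t)$, noting that $(1-\bar p_i)\lambda_i=\bar p_i$. Apply it to the second with the nondecreasing sequence $q_i(t)$. We obtain
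$$0\le c(t)\le1-\eta\qquad\text{for all }t>0. \tag{11}$$

**An integral identity.** Let $u=t-1$ and $\omega(t)=e_kt^{k-1}/Z(t)$. We claim that
$$p_i^{\mathbb C}-\bar p_i=\int_0^\infty\omega\,u^2h\cdot\bar p_iq_i\,\big(z_i-c(t)\big)\,dt. \tag{12}$$
All integrands below are bounded near $0$ and are $O(t^{-2})$ at infinity. First,
$$x_i(t)-\bar p_i=q_i(1)-q_i(t)=u\,\bar p_iq_i(t),\qquad\text{so}\qquad\sum_jx_j-k=uh. \tag{13}$$
It follows that $(t\omega)'=-\omega uh$. Since $t\omega$ vanishes at $0$ and at $\infty$, we get $\int\omega uh\,dt=0$. Using (13) again,
$$\int\omega uh\,q_i\,dt=-\int\omega u^2h\,\bar p_iq_i\,dt. \tag{14}$$

Put
$$f=\sum_jv_jq_j,\qquad f_i=\frac1{e_k}\sum_{J\ni i}\lambda^J\sum_{j\in J}q_j,$$
where $J$ ranges over sets of size $k$. Theorem 2 says that $\int\omega f\,dt=1$ and $\int\omega f_i\,dt=p_i^{\mathbb C}$.

The difference $f-f_i$ is a sum over pairs $(J,j)$ with $j\in J$ and $i\notin J$. Exchanging $j$ for $i$ in each such pair gives
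$$\lambda_it\,(f-f_i)=\frac1{e_k}\sum_{J\ni i}\lambda^J\sum_{j\notin J}x_j=f_i+v_iuh,$$
because $\sum_{j\notin J}x_j=uh+\sum_{j\in J}q_j$. Thus $f_i=x_if-q_iv_iuh$, and by (13),
$$p_i^{\mathbb C}-\bar p_i=\int\omega\,(f_i-\bar p_if)\,dt=\int\omega uq_i\,(\bar p_if-v_ih)\,dt.$$
By (10) and (13), $f-\eta h=\sum_jz_jq_j=-uhc$. Hence $\bar p_if-v_ih=-uhc\,\bar p_i-z_ih$. Substituting this and applying (14) proves (12).

**Conclusion.** For each $t$, the vector $z-c(t)$ is crossing and nonzero, by (9) and (11). Its sum with the weights $\bar p_iq_i(t)$ is zero by the definition of $c(t)$. By Lemma 2, the sum of the integrands in (12) over $i\le\ell$ is positive for all $t\ne1$ and $1\le\ell<n$. Therefore $\bar p\prec p^{\mathbb C}$ strictly. ∎

### B.3 Complex, quaternionic and volume sketches

We treat the two remaining links together. Let
$$(D,F^\circ)=(F^{\mathbb H}-F^{\mathbb C},\,F^{\mathbb C})\qquad\text{or}\qquad(D,F^\circ)=(F^{\rm vol}-F^{\mathbb H},\,F^{\rm vol}).$$
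In both cases Theorem 3 gives
$$\mathcal L_4D=\tfrac12\Delta F^\circ. \tag{15}$$
Write $\partial_{[\ell]}=\partial_1+\dots+\partial_\ell$, $\delta_i=\partial_iD$ and $u_\ell=\partial_{[\ell]}D$. Then $u_0=u_n=0$. We must show that $u_\ell\ge0$ at every sorted $\theta$, strictly when $1\le\ell<n$ and $\theta_1>\theta_n$.

**Sign of the right side.** We claim that, for sorted $\theta$,
$$\partial_{[\ell]}\Delta F^\circ<0\qquad\text{whenever }\theta_\ell>\theta_{\ell+1}. \tag{16}$$
Let $w_{ij}=-\partial_i\partial_jF^\circ$. The Hessian has zero row sums, so $\partial_{[\ell]}\partial_iF^\circ=\sum_{j>\ell}w_{ij}$ for $i\le\ell$. Also $\partial_{[\ell]}\partial_jF^\circ=-\sum_{i\le\ell}w_{ij}$ for $j>\ell$. Therefore
$$\partial_{[\ell]}\Delta F^\circ=\sum_{i\le\ell<j}(\partial_i-\partial_j)w_{ij}.$$
For volume sampling, (6) gives $(\partial_i-\partial_j)w_{ij}=-2(v_i-v_j)w_{ij}<0$.

For the complex sketch, let $N_t$ count the indices $l\ne i,j$ with $\tau_l\le t$. Conditioning on $\tau_i$ in Theorem 2,
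$$p_i^{\mathbb C}=\int_0^\infty x_iq_i\big(\Pr\{N_t\le k-2\}+q_j\Pr\{N_t=k-1\}\big)\frac{dt}t .$$
Since $\partial_jq_j=-x_jq_j$ and $\partial_i(x_iq_i)=(1-2x_i)x_iq_i$, we get
$$(\partial_i-\partial_j)w_{ij}=-2\int_0^\infty(x_i-x_j)\,x_iq_i\,x_jq_j\Pr\{N_t=k-1\}\frac{dt}t<0 .$$
This proves (16).

**The maximum principle.** Let $\mu$ be the infimum of $u_\ell(\theta)$ over all sorted $\theta$ and $0\le\ell\le n$. It is finite and $\mu\le0$. We claim that
$$u_\ell(\theta)>\mu\qquad\text{whenever }\theta\text{ is sorted and }\theta_\ell>\theta_{\ell+1}. \tag{17}$$
Suppose that equality holds at some such point. The function $u_\ell$ is symmetric in the first $\ell$ variables and in the last $n-\ell$. Near this point, sorting only permutes variables within these two groups. So the point is an unconstrained local minimum of $u_\ell$, with zero gradient and positive semidefinite Hessian.

Applying $\partial_{[\ell]}$ to (15) gives
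$$\mathcal L_4u_\ell-\sum_{i\le\ell<j}c_{ij}(\delta_i-\delta_j)=\tfrac12\,\partial_{[\ell]}\Delta F^\circ,\qquad c_{ij}=\frac1{2\sinh^2\frac{\theta_i-\theta_j}2}. \tag{18}$$
This identity extends by continuity to ties within the two groups. At a tie $\theta_i=\theta_j$, the symmetry of $u_\ell$ turns the $(i,j)$ term of $\mathcal L_4u_\ell$ into $(\partial_i-\partial_j)^2u_\ell$. Hence $\mathcal L_4u_\ell\ge0$ at our point.

For fixed $j>\ell$, the coefficients $c_{ij}$ are positive and nondecreasing in $i\le\ell$. So $\sum_{i\le\ell}c_{ij}\delta_i$ is a nonnegative combination of the differences $u_\ell-u_d$ with $d<\ell$, each of which is at most zero. Similarly, for fixed $i\le\ell$, the sum $\sum_{j>\ell}c_{ij}\delta_j$ is a nonnegative combination of the differences $u_d-u_\ell\ge0$ with $d>\ell$. The left side of (18) is therefore nonnegative. This contradicts (16) and proves (17).

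**Induction on $n$.** We show that $\mu=0$ for every $k$, assuming this in all smaller dimensions. When the sketch size equals the dimension, all the vectors coincide. This is the only smaller case needed for $n=2$.

Suppose $\mu<0$, and take a minimizing sequence. Assume first that some gap $\theta_d-\theta_{d+1}$ tends to infinity along a subsequence. By duality we may take $d\ge k$. Lemma 1(c) and the induction hypothesis then give $\liminf u_\ell\ge0$ for all $\ell$, a contradiction.

So the gaps stay bounded. The $u_\ell$ are continuous and depend only on the gaps, hence $\mu$ is attained at some $(\theta,\ell)$. By Lemma 1(a), the map $\ell\mapsto u_\ell(\theta)$ is affine across each block of equal eigenvalues. We may therefore move $\ell$ to an end of its block. That end is neither $0$ nor $n$, because $\mu<0$. Thus $\theta_\ell>\theta_{\ell+1}$, contradicting (17).

We conclude that $\mu=0$. By (17), $u_\ell>0$ at every strict drop of the spectrum. If $\lambda_1>\lambda_n$, affine interpolation across the blocks gives $u_\ell>0$ for all $1\le\ell<n$. Hence $p^{\mathbb C}\prec p^{\mathbb H}\prec p^{\rm vol}$ strictly, which completes the proof of Theorem 1. ∎
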